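# Generic existence of optimal control regions for the three-dimensional Stokes problem: the threshold 5/2

Claude

*Autonomous unpublished manuscript*

**Abstract:** A steady Stokes flow in a fixed smooth bounded domain of $\mathbb R^3$ is steered towards a desired state, at quadratic cost, by an unconstrained force acting in a region $\omega$. We ask whether there is a best measurable region of prescribed volume. Let $X^s$ be the closure of the smooth fields in the Hölder space $C^s$. If $s\le 5/2$, a unique optimal region exists for a Baire generic desired state in $X^s$. If $s>5/2$, no optimal region exists for the desired states in an open subset of $X^s$ which is dense in $L^2$. For each of these desired states, a region of perimeter $P$ misses the infimum by at least $c(1+P)^{-5}$.

**Keywords:** Stokes equation, optimal control problems, shape optimization, relaxation, generic existence, subelliptic estimates

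## 1. Introduction

The choice of the region in which a control acts has been studied by means of Riccati equations (Morris, 2011), the moment method (Privat, Trélat and Zuazua, 2017) and shape calculus (Kalise, Kunisch and Sturm, 2018). For the steady Stokes system, Abdelbari, Nachi, Sokolowski and Szulc (2020) regard the optimal tracking cost as a shape functional. They compute its shape gradient and search numerically for the best position and shape of the control region. They do not address whether a best region exists.

This question is delicate even for scalar equations. Wachsmuth (2024) constructs minimizing sequences of control regions, and Azmi and Wachsmuth (2026) develop a descent method for parabolic problems. A minimizer may fail to exist: Wachsmuth (2019) gives an example for a scalar Neumann problem with penalized volume, see also Casas and Wachsmuth (2020). Optimal sets do exist for monotone bilinear problems (Ferreri, Mazari-Fouquer and Prunier, 2026), but the tracking problem does not have that structure. A single counterexample does not tell us whether nonexistence survives a perturbation of the data. To our knowledge, neither generic existence nor stable nonexistence has been proved for the Stokes problem.

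We prove both, and we find the exact smoothness at which one gives way to the other. We keep the smooth flow domain $\Omega\subset\mathbb R^3$ fixed, prescribe the volume of the control region, and admit all measurable sets. The following holds for every viscosity, every positive control weight and every volume strictly between $0$ and $|\Omega|$.

* For $0\le s\le5/2$, a generic desired state in $X^s$ has exactly one optimal region (Theorem 1).
* For $s>5/2$, there is no optimal region on an open subset of $X^s$ which is dense in $L^2$ (Theorem 3).

Here is a heuristic explanation of the exponent. Nonexistence means that the relaxed problem has a *gray zone*, where the optimal density of actuators lies strictly between 0 and 1. To remove it, the density must be made to oscillate with amplitude of order one. For the Poisson equation, an oscillation of wavelength $\rho$ changes the state by $\rho^2$. In a fluid, the pressure absorbs most of a force distributed over thin discs perpendicular to that force. If the force has nonzero helicity, the planes perpendicular to it are not integrable, and discs of thickness $\rho$ can follow them only up to the radius $\rho^{1/2}$. The state then changes by $\rho^{5/2}$.

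The main difficulty is that nothing is known in advance about the gray zone, which could be a Cantor set. For generic existence we overcome this by a sixth order equation for the switching function. In this equation the density contributes with a favourable sign, as in the inequality of Kato (1972). Generic existence theorems in optimization go back at least to Baranger and Temam (1975). Our category argument, in which oscillations decrease a semicontinuous defect, follows Cellina (1980) and De Lellis and Székelyhidi (2009). For stable nonexistence we combine the subelliptic gain of half a derivative (Hörmander, 1967) with a paraproduct decomposition (Bony, 1981).

Section 2 states the problem and Section 3 relaxes it. The switching function is studied in Section 4, and generic existence is proved in Section 5. Section 6 treats stable nonexistence. Section 7 bounds from below the perimeter of nearly optimal regions.

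## 2. Optimal control problem

Let $\Omega\subset\mathbb R^3$ be a bounded connected open set with $C^\infty$ boundary $\Gamma$. Let $\mu,\alpha>0$ and $0<m<|\Omega|$. For a measurable set $\omega\subset\Omega$ and a control $z\in L^2(\omega)^3$, the state solves

$$-\mu\Delta u+\nabla p=z\chi_\omega,\quad \operatorname{div}u=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma. \tag{2.1}$$

Given a desired state $u_d\in L^2(\Omega)^3$, put

$$\mathcal J(\omega)=\min_z\Big\{\frac12\int_\Omega|u-u_d|^2+\frac\alpha2\int_\omega|z|^2\Big\}.$$

The shape optimization problem is

$$\text{minimize }\mathcal J(\omega)\text{ among measurable }\omega\subset\Omega\text{ with }|\omega|=m. \tag{P}$$

Sets which differ by a null set are identified. For $s\ge0$, $X^s$ is the closure of $C^\infty(\overline\Omega)^3$ in $C^s(\overline\Omega)^3$.

By rescaling $z$ and taking $(\alpha\mu^2)^{1/4}$ as the unit of length, we may assume that $\alpha=\mu=1$.

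Let $S$ map the right-hand side of (2.1) to the velocity. It is compact and self-adjoint on $L^2(\Omega)^3$, and its kernel consists of the gradients. It is bounded from $W^{k,q}$ to $W^{k+2,q}$ for $k\ge0$ and $1<q<\infty$, and the corresponding interior estimates hold (Galdi, 1994). Write $y=u-u_d$. The optimality system (Abdelbari et al., 2020, Lemma 1) states that the optimal control is $z=-w$ on $\omega$, where

$$w=Sy,\qquad y+S(\chi_\omega w)=-u_d. \tag{2.2}$$

## 3. Relaxation of the optimality system

Let $\Theta=\{\theta\in L^\infty(\Omega):0\le\theta\le1,\ \int_\Omega\theta=m\}$. For $\theta\in\Theta$ define

$$\mathcal L(\theta,y)=-\langle u_d,y\rangle-\frac12\|y\|_{L^2}^2-\frac12\int_\Omega\theta|Sy|^2,\qquad J(\theta)=\max_{y\in L^2}\mathcal L(\theta,y).$$

The maximum is attained at $y_\theta=-(I+S\theta S)^{-1}u_d$, and we put $w_\theta=Sy_\theta$. By (2.2), $J(\chi_\omega)=\mathcal J(\omega)$.

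The functional $J$ is convex. It is weak* continuous because $S$ is compact. Characteristic functions are weak* dense in $\Theta$, so the infimum in (P) equals $J_*:=\min_\Theta J$.

**Lemma 1** *A density $\theta\in\Theta$ minimizes $J$ if and only if, for $w=w_\theta$ and some $\lambda\ge0$,*

$$\theta=1\ \text{ a.e. on }\{|w|>\lambda\},\qquad\theta=0\ \text{ a.e. on }\{|w|<\lambda\}. \tag{3.1}$$

*The pair $(w,\lambda)$ is determined by $u_d$. For two desired states,*

$$|\lambda-\tilde\lambda|\le\|w-\tilde w\|_{L^\infty}\le C\|u_d-\tilde u_d\|_{L^2}. \tag{3.2}$$

*Where $\lambda>0$, the minimizer $\theta$ is unique and depends weak\* continuously on $u_d\in L^2$.*

**Proof.** The derivative of $J$ at $\theta$ is $-\frac12|w_\theta|^2$. Thus $\theta$ is optimal exactly when it maximizes $\theta'\mapsto\int\theta'|w_\theta|^2$ on $\Theta$, and this is (3.1).

Subtract the equations for $y$ and $\tilde y$ and multiply by $y-\tilde y$. This gives

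$$\|y-\tilde y\|^2+\frac12\int(\theta+\tilde\theta)|w-\tilde w|^2+\frac12\int(\theta-\tilde\theta)(|w|^2-|\tilde w|^2)=-\langle u_d-\tilde u_d,y-\tilde y\rangle .$$

Both integrals are nonnegative, so $\|y-\tilde y\|\le\|u_d-\tilde u_d\|$. Since $H^2\subset C(\overline\Omega)$, the second inequality in (3.2) follows.

Suppose that $\lambda_1:=\tilde\lambda-\|w-\tilde w\|_\infty>\lambda$. Then $|\{|w|\ge\lambda_1\}|\ge|\{|\tilde w|\ge\tilde\lambda\}|\ge m$. The open set $\{\lambda<|w|<\lambda_1\}$ is nonempty because $w=0$ on $\Gamma$. Hence $|\{|w|>\lambda\}|>m$, contrary to (3.1). By symmetry, (3.2) is proved.

Let $\lambda>0$, and let $\sigma$ be the difference of two minimizers. It vanishes outside the compact set $\{|w|=\lambda\}\subset\Omega$, and $S(\sigma w)=0$. After extension by zero we have $\operatorname{curl}(\sigma w)=0$ in $\mathbb R^3$. Equivalently, $\operatorname{div}(\sigma b)=0$ for the three fields $b=e_i\times w\in H^1(\mathbb R^3)^3$.

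For bounded $\sigma$ and $b\in W^{1,1}_{\rm loc}$ with $\operatorname{div}(\sigma b)=0$, the renormalization theorem of DiPerna and Lions (1989) gives

$$\operatorname{div}(h(\sigma)b)=(h(\sigma)-\sigma h'(\sigma))\operatorname{div}b\qquad\text{for all }h\in C^1(\mathbb R).$$

Take $h(\sigma)=(\sigma^2+\varepsilon^2)^{1/2}$ and let $\varepsilon\to0$. We obtain $\operatorname{curl}(|\sigma|w)=0$ in $\mathbb R^3$. So $|\sigma|w$ is orthogonal to the divergence free field $w$, and $\sigma=0$. Weak* continuity follows from uniqueness and compactness. ∎

From now on $\theta$ denotes a minimizer. Define the *defect*

$$\mathcal D(u_d)=\lambda^2\int_\Omega\theta(1-\theta).$$

By Lemma 1 and the concavity of $\theta(1-\theta)$, it is upper semicontinuous on $L^2$. If $\lambda>0$, then (P) has a solution exactly when $\mathcal D(u_d)=0$, and this solution is unique.

Eliminating the state from the optimality system gives

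$$\Delta^2w+\theta w+\nabla r=\Delta u_d\quad\text{in }\Omega \tag{3.3}$$

for some scalar distribution $r$.

**Lemma 2** *The set $\{u_d\in X^s:\lambda>0\}$ is open and dense in $X^s$.*

**Proof.** It is open by (3.2). Suppose that $u_d$ is a polynomial and $\lambda=0$. Then $\theta w=w$, and (3.3) shows that $(\Delta^2+1)\operatorname{curl}w$ is a polynomial. Hence $\operatorname{curl}w$ is analytic, and so is $w$. Since $w$ vanishes on a set of measure at least $|\Omega|-m$, we get $w=0$ and then $Su_d=0$. Therefore $\lambda>0$ for every polynomial with nonzero curl, and these are dense. ∎

When $\lambda>0$, we put $v=w/\lambda$ and $F=\Delta u_d/\lambda$, and we introduce the *switching function* $\varphi=\frac12(|v|^2-1)$. With a rescaled $r$,

$$\Delta^2v+\theta v+\nabla r=F,\qquad\operatorname{div}v=0, \tag{3.4}$$

$$0\le\theta\le1,\qquad\theta=1\text{ on }\{\varphi>0\},\qquad\theta=0\text{ on }\{\varphi<0\}. \tag{3.5}$$

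## 4. Equation for the switching function

Introduce the degenerate elliptic operator

$$L\zeta=\operatorname{div}(\mathcal A\nabla\zeta),\qquad\mathcal A=|v|^2I-v\otimes v\ge0 .$$

For a distribution $f$ on an open set $O$, let $[f]_O$ be the smallest constant such that

$$|\langle f,\zeta\rangle|\le[f]_O\,|B|^{1/2}\|\nabla\zeta\|_{L^2}\quad\text{for all balls }B\subset O\text{ and all }\zeta\in C_c^\infty(B).$$

We have $[\operatorname{div}b]_O\le\|b\|_{L^\infty}$. The Sobolev inequality gives $[f]_O\le C\|f\|_{L^3(O)}$.

**Lemma 3** *Let $u_d$ be smooth, with $\|u_d\|_{C^2}\le K$ and $\lambda\ge1/K$. Then $\|v\|_{W^{4,4}}+\|v\|_{C^3}\le C$. On $O=\{|v|>1/2\}$,*

$$\Delta^3\varphi+L\theta=-v\cdot\operatorname{curl}\operatorname{curl}F+f,\qquad[f]_O\le C. \tag{4.1}$$

*The constant $C$ depends only on $K$ and $\Omega$.*

**Proof.** The field $w$ is bounded, so $u=-S(\theta w)$ is bounded in $W^{2,4}$. Hence $w=S(u-u_d)$ is bounded in $W^{4,4}\subset C^3$. In particular, $\operatorname{dist}(O,\Gamma)\ge1/C$.

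By (3.4), $\Delta r=\operatorname{div}(F-\theta v)$. Thus $\nabla r$ is the sum of $\nabla\Delta^{-1}\operatorname{div}(\chi_\Omega(F-\theta v))$ and a harmonic field bounded in $L^4(\Omega)$. Calderón–Zygmund operators map $L^\infty$ to BMO (Stein, 1993). Using (3.4) again, we find for every ball $B\subset O$ a constant vector $a_B$ with

$$\|\Delta^2v-a_B\|_{L^2(B)}\le C|B|^{1/2}. \tag{4.2}$$

Apply $-v\cdot\operatorname{curl}\operatorname{curl}$ to (3.4):

$$v\cdot\Delta^3v-v\cdot\operatorname{curl}\operatorname{curl}(\theta v)=-v\cdot\operatorname{curl}\operatorname{curl}F.$$

For a test function $\zeta$ we have $-v\cdot\operatorname{curl}\operatorname{curl}(\zeta v)=L\zeta+O(|\nabla\zeta|+|\zeta|)$. So the second term equals $L\theta$ up to an error of bounded seminorm $[\,\cdot\,]_O$. The Leibniz rule gives

$$\Delta^3\varphi=v\cdot\Delta^3v+6\nabla v:\nabla\Delta^2v+O(|D^2v||D^4v|+|D^3v|^2).$$

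The last term is bounded in $L^4$. In the middle term, replace $\Delta^2v$ by $\Delta^2v-a_B$ and integrate by parts. Then (4.2) and the Poincaré inequality bound its seminorm. ∎

The next estimate does not involve the density.

**Lemma 4** *Let $v\in W^{4,4}(B_\rho)$ and $\theta$ satisfy (3.5), and let $[\Delta^3\varphi+L\theta]_{B_\rho}\le\Lambda$. Then, with an absolute constant $C$,*

$$\rho\sup_{B_{\rho/2}}|\nabla\varphi|\le C\Big(\sup_{B_\rho}|\varphi|+\Lambda\rho^5\Big).$$

**Proof.** Let $0\le\psi\in C_c^\infty(B_\rho)$. We claim that

$$\int\theta\,L(\psi\varphi)\le0. \tag{4.3}$$

Write $L(\psi\varphi)=\operatorname{div}(\varphi\mathcal A\nabla\psi)+\operatorname{div}(\psi\mathcal A\nabla\varphi)$. The first and second derivatives of $\varphi$ vanish a.e. on $\{\varphi=0\}$, so $\theta$ may be replaced by $\chi_{\{\varphi>0\}}$. The first term then contributes $\int\operatorname{div}(\varphi_+\mathcal A\nabla\psi)=0$. With $h_n(a)=\min(na_+,1)$, the second contributes

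$$-\lim_{n\to\infty}\int\psi\,h_n'(\varphi)\,\mathcal A\nabla\varphi\cdot\nabla\varphi\le0.$$

This proves (4.3). Testing $\Delta^3\varphi+L\theta$ with $\psi\varphi$ now yields

$$\int\nabla\Delta\varphi\cdot\nabla\Delta(\psi\varphi)\le\Lambda|B_\rho|^{1/2}\|\nabla(\psi\varphi)\|_{L^2}.$$

Rescale this inequality to $\rho=1$, which replaces $\Lambda$ by $\Lambda\rho^5$. Take $\psi=\psi_0^6$, where $\psi_0$ is a cutoff equal to 1 on $B_{1/2}$, and put $N_k=\|\psi_0^kD^k\varphi\|_{L^2}$. Using $\|\nabla\Delta(\psi_0^3\varphi)\|=\|D^3(\psi_0^3\varphi)\|$, we get

$$N_3^2\le C(N_0+N_1+N_2)(N_0+N_1+N_2+N_3)+C\Lambda(N_0+N_1).$$

Integration by parts gives $N_k^2\le CN_{k-1}(N_k+N_{k+1})$ for $k=1,2$. Hence $N_1+N_2\le\varepsilon N_3+C_\varepsilon N_0$, and all $N_k$ are bounded by $C(N_0+\Lambda)$. The embedding $H^3\subset C^1$ completes the proof. ∎

A *box* of radius $\ell$ and thickness $\rho$ is a set $Q=\{|x'|<\ell,\ |x_3|<\rho\}$ in some orthonormal coordinates $x=(x',x_3)$. Its axis is $e_3$, and $aQ$ denotes its dilate about the centre. Primes on differential operators refer to $x'$.

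**Lemma 5** *For $K\ge1$ and $\delta,\varepsilon\in(0,1/2)$ there is $\eta>0$ with the following property. Let $Q$ be a box with $\ell^2\le\rho\le\ell\le1/(2K)$. Let $v\in W^{4,4}(Q)$ and $\theta$ satisfy (3.5), and suppose that in $Q$*

$$|\nabla v|\le K,\quad|v-e_3|\le K\ell,\quad[\Delta^3\varphi+L\theta]_Q\le K,\quad|\varphi|\le\rho^6\ell^{-2}.$$

*If $\int_Q|\theta-c|\le\eta|Q|$ for some $c\in[\delta,1-\delta]$, then $|\varphi|\le\varepsilon\rho^6\ell^{-2}$ in $\frac12Q$.*

**Proof.** Lemma 4, applied in balls of radius $\rho/4$, gives $|\nabla\varphi|\le C_1\rho^5\ell^{-2}$ in $\frac34Q$, where $C_1=C_1(K)\ge8$. Put $\tau=\varepsilon\rho/C_1$. Let $\vartheta=\theta*k_\tau$, where $k_\tau$ is a standard mollifier supported in $B_\tau$.

If $|\varphi(x)|>\varepsilon\rho^6\ell^{-2}$ at some $x\in\frac12Q$, then $\varphi$ has a strict sign in $B_\tau(x)$, and so $\vartheta(x)\in\{0,1\}$. It therefore suffices to show that $|\vartheta-c|<\delta$ in $\frac12Q$. The constants below depend on $K$ and $\varepsilon$.

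For $x\in\frac34Q$, test $\Delta^3\varphi+L\theta$ with $k_\tau(x-\cdot)$. Freezing $\mathcal A$ at $x$ produces an error $O(\rho^{-1})$. Thus

$$|\mathcal A:D^2\vartheta|\le C(\rho^{-1}+\ell^{-2})\le C\ell^{-2}\quad\text{in }\tfrac34Q.$$

Since $|v'|\le K\ell$ and $v_3\ge1/2$,

$$v_3^{-2}\mathcal A:D^2\vartheta=\Delta'\vartheta-2\frac{v'}{v_3}\cdot\nabla'\partial_3\vartheta+O(\ell^2|D^2\vartheta|).$$

Use $|D^k\vartheta|\le C\rho^{-k}$ and $\ell^2\le\rho$. With $b=2v'\partial_3\vartheta/v_3$ we find

$$\Delta'\vartheta=\operatorname{div}'b+O(\ell^{-2}),\qquad|b|\le C\ell^{-1}.$$

Moreover, $0\le\vartheta\le1$. The interior $W^{1,4}$ estimate for the planar Laplacian shows that $\vartheta$ is uniformly Hölder continuous in the variable $x'/\ell$ on $\frac23Q$. It is also uniformly Lipschitz in $x_3/\rho$. The mean of $|\vartheta-c|$ over $\frac23Q$ is at most $C\eta$. For small $\eta$ this implies $|\vartheta-c|<\delta$ in $\frac12Q$. ∎

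## 5. Generic existence of an optimal region

We write $|\cdot|_{1/2}$ for the Hölder seminorm of exponent $1/2$. In the next lemma it is essential that $\gamma$ does not depend on the higher derivatives of $u_d$.

**Lemma 6** *For $K\ge1$ and $a>0$ there is $\gamma>0$ with the following property. If $u_d$ is smooth, $\|u_d\|_{C^2}\le K$ and $\mathcal D(u_d)\ge1/K$, then there are $U_n\in C_c^\infty(\Omega)^3$ such that*

$$\|U_n\|_{C^2}\to0,\qquad|D^2U_n|_{1/2}\le a,\qquad\limsup_{n\to\infty}\mathcal D(u_d+U_n)\le\mathcal D(u_d)-\gamma.$$

**Proof.** The constants $C$ and $\delta$ depend only on $K$ and $\Omega$. All assertions hold for $n$ large, and how large may depend on $u_d$ and on the parameters chosen below.

The hypotheses give $1/C\le\lambda\le C$. They also give $\delta>0$ such that

$$G=\{x:\ |v(x)|=1,\ 2\delta\le\theta(x)\le1-2\delta\}$$

has measure at least $\delta$.

*Step 1: the perturbation.* Let $\kappa\in(0,1)$ be small, depending on $K$ and $a$. For $0\le i\le n$ put

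$$\ell_i=\kappa2^{-n-i},\qquad\rho_i=\kappa2^{-n-3i},\qquad\ell=\ell_n,\qquad\rho=\rho_n.$$

Then $\ell_i^2\le\rho_i\le\ell_i$, $\ell^2=\kappa\rho$, $\rho_0=\ell_0$ and $\ell_0^4=\kappa^3\rho$.

Consider the points $\xi\in8\ell\mathbb Z^3$ for which $B_\ell(\xi)$ meets $G$. For each of them, let $e_\xi$ be the value of $v$ at some point of $G\cap B_\ell(\xi)$. Fix $b\in C_c^\infty(B_4)$ with $b(x)=|x|^2/4$ on $B_3$. Define

$$b_\xi(x)=b\Big(\frac{x-\xi}\ell\Big)\cos\frac{e_\xi\cdot x}\rho,\qquad U_n=\kappa^{3/4}\rho^4\sum_\xi\operatorname{curl}\operatorname{curl}(b_\xi e_\xi).$$

The terms have disjoint supports in $\Omega$. If $\perp$ refers to the plane orthogonal to $e_\xi$, then

$$\operatorname{curl}\operatorname{curl}(b_\xi e_\xi)=\nabla_\perp(e_\xi\cdot\nabla b_\xi)-e_\xi\Delta_\perp b_\xi .$$

Consequently, on $B_{4\ell}(\xi)$ and for $k\le4$,

$$|D^kU_n|\le C\kappa^{1/4}\rho^{5/2-k},\qquad|D^k(e_\xi\cdot U_n)|\le C\kappa^{-1/4}\rho^{3-k}. \tag{5.1}$$

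So $U_n\to0$ in $C^2$, and by interpolation $|D^2U_n|_{1/2}\le C\kappa^{1/4}\le a$.

*Step 2: the perturbed equation.* Let $v_n,\theta_n,\varphi_n,\lambda_n,L_n$ correspond to $u_d+U_n$. By (3.2), $\|v_n-v\|_\infty\le C\rho^{5/2}$. Hence $|v_n-e_\xi|\le C\ell$ on $B_{4\ell}(\xi)$.

For $x\in G$, let $Q_i(x)$ be the box with centre $x$, axis $v(x)$, radius $\ell_i$ and thickness $\rho_i$. By Lemma 3,

$$\Delta^3\varphi_n+L_n\theta_n=g_n+f_n,\qquad g_n=\lambda_n^{-1}v_n\cdot\Delta^2U_n,\qquad[f_n]_{Q_0(x)}\le C. \tag{5.2}$$

Here $f_n$ includes the term $-\lambda_n^{-1}v_n\cdot\operatorname{curl}\operatorname{curl}\Delta u_d$, whose $L^3(Q_0(x))$ norm tends to zero uniformly in $x$. From (5.1) and the identity

$$v_n\cdot\Delta^2U_n=\sum_j\partial_j\big(v_n\cdot\partial_j\Delta U_n-\partial_jv_n\cdot\Delta U_n\big)+\Delta v_n\cdot\Delta U_n$$

we get $[g_n]_{Q_0(x)}\le C\kappa^{-1/4}$. On $B_{3\ell}(\xi)$ we have $\Delta_\perp b_\xi=\ell^{-2}\cos(e_\xi\cdot x/\rho)$, and therefore

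$$\lambda_ng_n=-\rho^{-1}\Big(\kappa^{-1/4}\cos\frac{e_\xi\cdot x}\rho+O(1)\Big). \tag{5.3}$$

Let $\varepsilon=\min(\kappa,2^{-16})$. Let $\eta\le\kappa$ be given by Lemma 5 for these $\delta,\varepsilon$, with $C\kappa^{-1/4}$ in place of $K$.

*Step 3: choice of a point.* We claim that $\|\theta_n-\theta\|_{L^1}>\gamma_1$ for large $n$, where $\gamma_1>0$ depends only on $K$, $\kappa$ and $\Omega$. Suppose that this fails for infinitely many $n$, and restrict attention to these $n$. Choose $\theta^c\in C(\overline\Omega)$ with $\|\theta^c-\theta\|_{L^1}\le\gamma_1$.

By periodicity, the measure of $G\cap\bigcup_\xi B_\ell(\xi)$ tends to $8^{-3}|B_1||G|>\delta/200$. We remove three subsets from this set.

(a) The points where $|\theta^c-\theta|>\delta$. Their measure is at most $\gamma_1/\delta$.

(b) The points $x$ such that the mean of $|\theta_n-\theta^c|$ over some $Q_i(x)$ exceeds $\eta/2$. If $Q_j(\tilde x)$ meets $Q_i(x)$ and $j\ge i$, then $Q_j(\tilde x)\subset CQ_i(x)$, because $|v(x)-v(\tilde x)|\le C\ell_i$ and $\ell_i^2\le\rho_i$. The Vitali covering argument bounds the measure of this subset by $C\gamma_1/\eta$.

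(c) The points $x$ with $\sup_{Q_0(x)}|\varphi|>\ell_0^4/2$. Their measure tends to zero. Indeed, the derivatives of $\varphi$ up to order four vanish a.e. on $G$. Lebesgue's theorem for $|D^4\varphi|^4$ and Morrey's inequality then give $\sup_{B_h(x)}|\varphi|=o(h^4)$ for a.e. $x\in G$.

If $\gamma_1$ is small enough, some point $\bar x\in G\cap B_\ell(\xi)$ remains. Write $Q_i=Q_i(\bar x)$ and $c=\theta^c(\bar x)\in[\delta,1-\delta]$. By uniform continuity of $\theta^c$, we have $\int_{Q_i}|\theta_n-c|\le\eta|Q_i|$ for all $i$. Moreover,

$$\sup_{Q_0}|\varphi_n|\le\ell_0^4/2+C\rho^{5/2}\le\rho_0^6\ell_0^{-2}.$$

Note that $Q_{i+1}\subset\frac12Q_i$ and $\rho_{i+1}^6\ell_{i+1}^{-2}=2^{-16}\rho_i^6\ell_i^{-2}$. Lemma 5 therefore applies successively in $Q_0,\dots,Q_n$, and gives

$$|\varphi_n|\le\varepsilon\rho^6\ell^{-2}\quad\text{in }\tfrac12Q_n. \tag{5.4}$$

*Step 4: the contradiction.* Let $\psi\ge0$ be a fixed nonzero bump function, rescaled to have support in $\frac12Q_n$. Put $\zeta=\psi\cos(e_\xi\cdot x/\rho)$. Since $|e_\xi-v(\bar x)|\le C\ell$, each derivative of $\zeta$ along the axis of $Q_n$ costs a factor $C/\rho$, and each perpendicular derivative costs $C/\ell$. Hence $|\Delta^3\zeta|\le C\rho^{-6}$ and $|L_n\zeta|\le C\ell^{-2}$.

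A partition of unity into balls of radius $\rho/4$ gives $|\langle f_n,\zeta\rangle|\le C|Q_n|/\rho$. Since $\int L_n\zeta=0$, (5.2) and (5.4) imply

$$\Big|\int g_n\zeta\Big|\le C\big(\varepsilon\ell^{-2}+\eta\ell^{-2}+\rho^{-1}\big)|Q_n|\le C|Q_n|/\rho .$$

On the other hand, $\int\psi\cos^2(e_\xi\cdot x/\rho)\ge|Q_n|/C$, because the phase varies by an amount of order one along the axis. So (5.3) gives

$$\Big|\int g_n\zeta\Big|\ge(\kappa^{-1/4}/C-C)\,|Q_n|/\rho.$$

For small $\kappa$ the two bounds are incompatible. This proves the claim.

Finally, $\lambda_n\to\lambda$ and $\theta_n\rightharpoonup\theta$ by Lemma 1. Therefore

$$\mathcal D(u_d+U_n)=\mathcal D(u_d)-\lambda^2\|\theta_n-\theta\|_{L^2}^2+o(1),$$

and we may take $\gamma=\gamma_1^2/C$. ∎

We come to the first main result.

**Theorem 1** *Let $0\le s\le5/2$. There is a dense $G_\delta$ subset of $X^s$ such that, for every $u_d$ in it, problem (P) has exactly one solution.*

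**Proof.** The sets $\{\mathcal D<1/N\}$, $N\in\mathbb N$, are open. By Lemma 2 and Baire's theorem, it suffices to approximate any smooth $u_0$ in $C^{5/2}$ by smooth fields with $\mathcal D<1/N$.

Let $0<a<1$ and $K=N+\|u_0\|_{C^2}+1$. Suppose that a smooth field $V$ satisfies

$$\|V\|_{C^2}<a,\qquad|D^2V|_{1/2}<2a, \tag{5.5}$$

and that $\mathcal D(u_0+V)\ge1/N$. Apply Lemma 6 to $u_0+V$.

For large $n$, the field $V+U_n$ again satisfies (5.5). Indeed, at distances below some $h>0$ the Hölder quotients of $D^2V$ are less than $a/2$. At distances above $h$, those of $D^2U_n$ tend to zero uniformly.

We can thus decrease the defect by $\gamma/2$ while keeping (5.5). Starting from $V=0$, we reach $\mathcal D(u_0+V)<1/N$ in finitely many steps. Since $a$ is arbitrary, the proof is complete. ∎

## 6. Stable nonexistence

We call $x_0\in\Omega$ a *helical point* of $u_d$ if $\lambda>0$, the density $\theta$ is continuous and $w$ is $C^1$ near $x_0$, and

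$$0<\theta(x_0)<1,\qquad w(x_0)\cdot\operatorname{curl}w(x_0)\ne0.$$

If $u_d$ has a helical point, then $\mathcal D(u_d)>0$ and (P) has no solution. We write $\|\cdot\|_Q$ for the norm of $L^2(Q)$.

### 6.1. A subelliptic estimate

**Lemma 7** *Let $Q$ be the dilate, by a factor $a\ge1$, of a box of radius $\ell$ and thickness $\ell^2$ whose axis has the direction of $v$ at its centre. Suppose that $\|v\|_{C^1}\le K$ and $|v\cdot\operatorname{curl}v|\ge1/K$ in $2Q$, and that $\ell$ is small in terms of $a$ and $K$. Then every smooth function $h$ satisfies, with $V=v\times\nabla h$,*

$$\|\nabla h\|_Q^2\le C(a,K)\big(\|V\|_{2Q}\|\nabla V\|_{2Q}+\ell^{-2}\|V\|_{2Q}^2\big).$$

**Proof.** We have $v_3\ge1/C$ and $|v'|\le C\ell$ in $2Q$. Hence a standard cutoff $\psi\in C_c^\infty(2Q)$, equal to 1 on $Q$, satisfies

$$|\nabla\psi|\le C\ell^{-2},\qquad|\nabla'\psi|+|v\times\nabla\psi|\le C\ell^{-1}. \tag{6.1}$$

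We have $\operatorname{div}V=\nabla h\cdot\operatorname{curl}v$, and $\nabla h$ differs from a multiple of $v$ by $O(|V|)$. With the sign of $v\cdot\operatorname{curl}v$, it follows that

$$|\nabla h|^2\le\pm C\,\partial_3h\operatorname{div}V+C|V|^2.$$

Multiply by $\psi^2$ and integrate by parts:

$$\int\psi^2\partial_3h\operatorname{div}V=-\int\psi^2V\cdot\nabla\partial_3h-2\int\psi\,\partial_3h\,V\cdot\nabla\psi .$$

Since $V\perp v$, we have $|V\cdot X|\le C|V||v\times X|$ for every vector $X$. Moreover, $v\times\nabla\partial_3h=\partial_3V-\partial_3v\times\nabla h$. The right-hand side is therefore bounded in modulus by

$$C\int\psi^2|V||\nabla V|+C\ell^{-1}\int\psi|V||\nabla h|.$$

Young's inequality finishes the proof. ∎

### 6.2. Passage from one scale to the next

Put $\rho_j=2^{-j}$. We use Littlewood–Paley operators $P_j$ and $T_j$, whose symbols are fixed smooth radial real functions of $\rho_j\xi$, with

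$$T_j-T_{j-1}=P_j^2.$$

The symbol of $P_j$ is supported in $\frac12\le\rho_j|\xi|\le2$. That of $T_j$ equals 1 for $\rho_j|\xi|\le1$ and vanishes for $\rho_j|\xi|\ge2$. We write $f_j=P_jf$. Densities are extended by zero outside $\Omega$.

Fix $t\in(1/2,3/4]$ and put $\nu=(t-1/2)/5$. We make the following assumption.

**H-1:** Relations (3.4) and (3.5) hold in a ball $B_R$, and in this ball

$$\|v\|_{C^3}+\|r\|_{L^2}+\|F\|_{C^t}\le K,\qquad|v\cdot\operatorname{curl}v|\ge1/K.$$

**Lemma 8** *Assume **H-1**, let $\delta>0$, and put $N=4\lceil6/\nu\rceil$. There are $k_0$ and $C$, depending only on $t,K,R,\delta$, with the following property. If $k\ge k_0$, $\bar x\in B_{3R/4}$ and*

$$\delta\le T_i\theta\le1-\delta\quad\text{in }B_{\rho_k^{1/4}}(\bar x)\quad\text{for }k-N\le i\le k, \tag{6.2}$$

*then $|\theta_{k+1}(\bar x)|\le C\rho_k^\nu$.*

**Proof.** Put $\rho=\rho_k$ and $\ell=\rho^{1/2-\nu}$. Let $Q$ be any box as in Lemma 7, centred at $\bar x$. We denote by $Q'$ a fixed dilate of $Q$, which may grow from line to line. Constants may depend on the dilation factors, of which only finitely many occur. For large $k$, all these boxes lie in the ball of (6.2). All indices $j$ below satisfy $j>k-N-4$.

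Multiply $v,r,F$ by a cutoff in $B_R$ which equals 1 on $B_{7R/8}$, and define $\varphi$ on $\mathbb R^3$ from the new $v$. Then (3.4) holds on $\mathbb R^3$ up to errors bounded in $H^{-1}$ and supported outside $B_{7R/8}$.

The thickness of $Q$ is at least $\rho_j^{1-2\nu}/C$. So convolution with a Schwartz kernel at scale $\rho_j$ maps $L^q(2Q)$ boundedly to $L^q(Q)$, up to a tail which, for the functions considered here, is $O(\rho_j^M)$ for every $M$. Its commutator with a Lipschitz function $g$ gains the factor $\rho_j\operatorname{Lip}g$. The tails and the cutoff errors are absorbed by the terms containing $\rho_j^t$ below, and we do not write them.

*Step 1: the dyadic equations.* Applying $P_j$ to (3.4) gives, in $Q'$,

$$\Delta^2v_j+\theta_jv+\nabla r_j=G_j,\qquad\operatorname{div}v_j=0,\qquad G_j=F_j-[P_j,v]\theta. \tag{6.3}$$

We have

$$|G_j|+\rho_j|\nabla G_j|\le C\rho_j^t,\qquad|\theta_j|\le C,\qquad|v_j|\le C\rho_j^3,\qquad|r_j|\le C\rho_j. \tag{6.4}$$

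The last bound follows from $\Delta r=\operatorname{div}(F-\theta v)$. Put

$$Y_j(Q)=\rho_j^{-4}\|v_j\|_Q+\rho_j^t|Q|^{1/2}.$$

By (6.3), the field $V=v\times\nabla r_j$ equals $v\times(G_j-\Delta^2v_j)$. Hence $\|V\|_Q+\rho_j\|\nabla V\|_Q\le CY_j(Q')$. Lemma 7 and the frequency localization of $r_j$ now give

$$\|v\times\nabla r_j\|_Q+\rho_j^{1/2}\|\nabla r_j\|_Q+\rho_j^{-1/2}\|r_j\|_Q\le CY_j(Q'). \tag{6.5}$$

*Step 2: linearization of $\varphi$.* Define

$$E_i(Q)=\|\varphi\|_{L^1(Q)}+\sum_{j>i}\rho_j^{-4}\|v_j\|_Q^2 .$$

By (6.4), $E_i(Q)\le C|Q|$.

Fix $i\in[k-N,k]$. For $j>i$ let $v^\sharp=v-T_{j-4}v$. The operator $P_j$ annihilates $T_{j-4}v$ and $|T_{j-4}v|^2$. Therefore

$$\varphi_j=v\cdot v_j+R_j,\qquad R_j=P_j(v\cdot v^\sharp)-v\cdot P_jv^\sharp-\tfrac12P_j|v^\sharp|^2 .$$

We have $|v^\sharp|\le C\rho_j^3$. Since $v^\sharp=\sum_{l>j-4}P_lv_l$, we also have $\|v^\sharp\|_Q\le C\rho_j^2E_{i-4}(Q')^{1/2}$. The commutator bound gives

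$$\sum_{j>i}\|R_j\|_{L^1(Q)}\le C\rho^3|Q|^{1/2}E_{i-4}(Q')^{1/2}\le C\rho^\nu E_{i-4}(Q')+C\rho^{4+2t}|Q|. \tag{6.6}$$

Here we used $6-\nu\ge4+2t$.

*Step 3: the energy estimate.* Take $\psi$ as in (6.1). By (3.5) and (6.2),

$$\delta\int\psi^2|\varphi|\le\int\psi^2(\theta-T_i\theta)\varphi=\sum_{j>i}\int\theta_j\big(\psi^2v\cdot v_j+\psi^2R_j+[P_j,\psi^2]\varphi\big). \tag{6.7}$$

The terms with $R_j$ are covered by (6.6). The commutator term is at most $C\rho_j\ell^{-2}\|\varphi\|_{L^1(Q')}$. For the main term, (6.3) gives

$$\int\psi^2\theta_jv\cdot v_j=-\int\psi^2\Delta^2v_j\cdot v_j+\int\psi^2G_j\cdot v_j+\int r_j\nabla(\psi^2)\cdot v_j .$$

We estimate the three integrals in turn.

Choose a smooth positive radial symbol which equals $|\xi|^4$ for $\frac12\le|\xi|\le2$ and is constant for large $|\xi|$. On $v_j$, the operator $\rho_j^4\Delta^2$ acts as the corresponding multiplier at scale $\rho_j$. Commuting this multiplier with $\psi$ gives

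$$\int\psi^2\Delta^2v_j\cdot v_j\ge c\rho_j^{-4}\|\psi v_j\|_{L^2}^2-C(\rho_j\ell^{-2})\rho_j^{-4}\|v_j\|_{Q'}^2 .$$

The second integral is at most $\frac c2\rho_j^{-4}\|\psi v_j\|_{L^2}^2+C\rho_j^{4+2t}|Q|$.

For the third, (6.1) implies $|\nabla\psi\cdot v_j|\le C\ell^{-2}|v\cdot v_j|+C\ell^{-1}|v_j|$. Use (6.4) for the first part and (6.5) for the second. The integral is then at most

$$C\rho_j\ell^{-2}\big(\|\varphi\|_{L^1(Q')}+\|R_j\|_{L^1(Q')}\big)+C\rho_j^{1/2}\ell^{-1}Y_j(Q')\|v_j\|_{Q'} .$$

Now $\sum_{j>i}\rho_j\ell^{-2}\le C\rho^{2\nu}$ and $\rho_j^{1/2}\ell^{-1}\le C\rho^\nu$. Summing in (6.7), we obtain

$$E_i(Q)\le C\rho^\nu E_{i-4}(Q')+C\rho^{4+2t}|Q| .$$

Iterate this inequality $N/4$ times, starting from $i=k$. Since $\nu N/4\ge6$, we get $E_k(Q)\le C\rho^{4+2t}|Q|$. As $|Q|\le C\ell^4$, every fixed dilate $Q$ satisfies

$$Y_{k+1}(Q)\le CY,\qquad Y:=\rho^{t+1-2\nu}. \tag{6.8}$$

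*Step 4: the pointwise bound.* Let $j=k+1$. By (6.8) and the Cauchy–Schwarz inequality for the reproducing kernel, $|\Delta^2v_j(\bar x)|\le C\rho^{-3/2}Y$.

Put $h=\psi r_j$. We have $|\nabla'r_j|\le C|v\times\nabla r_j|+C\ell|\nabla r_j|$. So (6.1) and (6.5) give

$$\rho^{-1/2}\|h\|_{L^2}+\|\nabla'h\|_{L^2}\le C\rho^{-\nu}Y.$$

Up to a tail, $\nabla r_j(\bar x)=\nabla T_{j+1}h(\bar x)$. Fourier inversion and the Cauchy–Schwarz inequality yield

$$|\nabla r_j(\bar x)|\le C\rho^{-1}\Big(\int_{|\xi|\le8/\rho}\frac{d\xi}{\rho^{-1}+|\xi'|^2}\Big)^{1/2}\rho^{-\nu}Y\le C|\log\rho|^{1/2}\rho^{t-1/2-3\nu}.$$

Since $t-1/2=5\nu$, the quantities $G_j$, $\Delta^2v_j$ and $\nabla r_j$ are all $O(\rho^\nu)$ at $\bar x$. By (6.3) and $|v|\ge1/C$, so is $\theta_j$. ∎

### 6.3. Persistence and density of helical points

**Theorem 2** *Let $x_0$ be a helical point of $u_d\in L^2(\Omega)^3$. Let $u_d^n\to u_d$ in $L^2(\Omega)^3$, and suppose that $u_d^n$ is bounded in $C^s$ on a neighbourhood of $x_0$, for some $s>5/2$. Then $x_0$ is a helical point of $u_d^n$ for all large $n$.*

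**Proof.** Let $t=\min(s-2,3/4)$. By Lemma 1, $\lambda^n\to\lambda>0$, $w^n\to w$ uniformly, and $\theta^n\rightharpoonup\theta$. Interior regularity bounds $w^n$ in $W^{4,4}$ near $x_0$, so $w^n\to w$ in $C^1$ there. Equation (3.4) bounds $\nabla r^n$ in $L^4$ near $x_0$.

Hence there is a ball $B_R$ centred at $x_0$ in which **H-1** holds uniformly for large $n$, and in which $\theta$ is uniformly continuous with $3\delta\le\theta\le1-3\delta$ for some $\delta>0$.

Fix a large $k_1$. Continuity of $\theta$ and weak* convergence give, for all large $n$,

$$2\delta\le T_i\theta^n\le1-2\delta\quad\text{in }B_{3R/4},\qquad k_1-N\le i\le k_1.$$

Define radii by $d_{k_1}=3R/4$ and $d_{k+1}=d_k-2\rho_k^{1/4}$. Suppose that $\delta\le T_i\theta^n\le1-\delta$ in $B_{d_k}$ for $k_1-N\le i\le k$. Lemma 8 bounds $P_{k+1}\theta^n$ in the ball of radius $d_k-\rho_k^{1/4}$. Applying $P_{k+1}$ once more, we get

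$$|T_{k+1}\theta^n-T_k\theta^n|\le C\rho_k^\nu\quad\text{in }B_{d_{k+1}},$$

with $C$ independent of $k$, $k_1$ and $n$.

We take $k_1$ so large that $C\sum_{k\ge k_1}\rho_k^\nu\le\delta$ and all $d_k\ge R/2$. The induction then continues for all $k$. Thus $T_k\theta^n$ converges uniformly in $B_{R/2}$ as $k\to\infty$. Its limit $\theta^n$ is continuous there and takes values in $[\delta,1-\delta]$. ∎

**Lemma 9** *The desired states which have a helical point, and are smooth near that point, are dense in $L^2(\Omega)^3$.*

**Proof.** Let $w\in H^2\cap H^1_0$ be divergence free, let $\theta\in\Theta$ satisfy (3.1), and let $q\in C^\infty(\overline\Omega)$. By Lemma 1, $\theta$ is optimal, with adjoint state $w$, for

$$u_d=\Delta w-S(\theta w)+\nabla q. \tag{6.9}$$

*Step 1: analytic adjoint states.* Let $H_n$ be the span of the first $n$ Stokes eigenfunctions, and let $\Pi_n$ be the orthogonal projection on it. The elements of $H_n$ are smooth in $\overline\Omega$ and analytic in $\Omega$.

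Given $u_d$ with $Su_d\ne0$, minimize $\theta\mapsto\max_{y\in H_n}\mathcal L(\theta,y)$ over $\Theta$. As in Lemma 1, we obtain $\theta^n$ and $w^n=Sy^n\in H_n$ which satisfy (3.1). Here $\|y^n\|\le\|u_d\|$ and

$$-y^n-S(\theta^nw^n)=\Pi_nu_d-(I-\Pi_n)S(\theta^nw^n).$$

Since $\|(I-\Pi_n)S\|\to0$, the right-hand side tends to the Leray projection of $u_d$. In particular, $w^n\ne0$ for large $n$. Also, $-y^n$ differs from $\Delta w^n$ by a smooth gradient. So the fields (6.9) with $0\ne w\in\bigcup_nH_n$ are dense in $L^2$.

*Step 2: insertion of a helix.* Fix such a field. All level sets of $|w|$ are null, so $\lambda>0$ and $\theta=\chi_{\{|w|>\lambda\}}$. Choose a segment $\Sigma\subset\{|w|\ge\lambda/2\}$ which joins a maximum point of $|w|$ to a point where $|w|=\lambda/2$. For $\xi\in\Sigma$ choose, continuously in $\xi$, a unit vector $e\perp w(\xi)$. Put

$$h_\xi(x)=\cos(e\cdot(x-\xi))\,w(\xi)+\sin(e\cdot(x-\xi))\,e\times w(\xi).$$

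Then $\operatorname{div}h_\xi=0$, $|h_\xi|=|w(\xi)|$ and $\operatorname{curl}h_\xi=-h_\xi$. The potential

$$A_\xi(x)=\int_0^1\tau\,(h_\xi-w)(\xi+\tau(x-\xi))\times(x-\xi)\,d\tau$$

satisfies $\operatorname{curl}A_\xi=h_\xi-w$ near $\xi$, and $A_\xi=O(|x-\xi|^2)$.

Let $\psi$ be a cutoff in $B_2$ equal to 1 on $B_1$. For small $R$ put

$$w_{\xi,R}=w+\operatorname{curl}\big(\psi((x-\xi)/R)A_\xi\big).$$

This field equals $h_\xi$ in $B_R(\xi)$ and $w$ outside $B_{2R}(\xi)$. Moreover, $\|w_{\xi,R}-w\|_{H^2}\le CR^{1/2}$.

*Step 3: the volume constraint.* Define

$$m_-(\xi)=|\{|w_{\xi,R}|>|w(\xi)|\}|+\tfrac12|B_R|,\qquad m_+(\xi)=|\{|w_{\xi,R}|\ge|w(\xi)|\}|-\tfrac12|B_R|.$$

We have $m_-\le m_+$. The function $m_-$ is lower semicontinuous and $m_+$ is upper semicontinuous. Both equal $|\{|w|>|w(\xi)|\}|+O(R^3)$. For small $R$, the disjoint open sets $\{m_->m\}$ and $\{m_+<m\}$ each contain an endpoint of $\Sigma$. By connectedness, $m_-(\xi)\le m\le m_+(\xi)$ for some $\xi$.

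Hence there is $\theta_R\in\Theta$ which equals $1/2$ on $B_R(\xi)$ and satisfies (3.1) for the field $w_{\xi,R}$ and the level $|w(\xi)|$. The superlevel sets of $|w|$ are nested, so $\|\theta_R-\theta\|_{L^1}=O(R^3)$.

The desired state (6.9) built from $(w_{\xi,R},\theta_R,q)$ therefore tends to the original one in $L^2$ as $R\to0$. It is smooth in $B_R(\xi)$ by interior regularity, and $\xi$ is a helical point. ∎

The second main result follows.

**Theorem 3** *Let $s>5/2$. The desired states in $X^s$ which have a helical point form an open subset of $X^s$ which is dense in $L^2(\Omega)^3$. For none of them does (P) have a solution. Consequently, for $s\ge0$, problem (P) is solvable on a residual subset of $X^s$ if and only if $s\le5/2$.*

**Proof.** Openness follows from Theorem 2. For density, take a field given by Lemma 9, extend it by zero and mollify it. The mollified fields belong to $C^\infty(\overline\Omega)^3$, converge in $L^2$, and are bounded in $C^3$ near the helical point. So Theorem 2 applies to them.

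A residual set meets every nonempty open set. Together with Theorem 1, this gives the last assertion. ∎

## 7. Perimeter of nearly optimal regions

We now quantify nonexistence. The argument balances perimeter against a weak norm, as in Kohn and Otto (2002). We write $\operatorname{Per}\omega$ for the total variation of $\chi_\omega$ in $\mathbb R^3$.

**Theorem 4** *If $u_d$ has a helical point, there is $c>0$ such that every $\omega\subset\Omega$ of volume $m$ and finite perimeter satisfies*

$$\mathcal J(\omega)-J_*\ge c\,(1+\operatorname{Per}\omega)^{-5}.$$

**Proof.** Put $\chi=\chi_\omega$, $\sigma=\chi-\theta$, $y=y_\theta$ and $U=S(\sigma w)$. By (3.1), $\mathcal L(\chi,y)\ge\mathcal L(\theta,y)=J_*$. Also, $(I+S\chi S)(y_\chi-y)=-U$. Strong concavity of $\mathcal L(\chi,\cdot)$ gives

$$\mathcal J(\omega)-J_*\ge\tfrac12\|y_\chi-y\|_{L^2}^2\ge\|U\|_{L^2}^2/C. \tag{7.1}$$

We have $\sigma w=-\Delta U+\nabla\pi$, with $\pi$ bounded in $L^2$ independently of $\omega$. Cut off $w,U,\pi$ around the helical point and apply $P_j$. In a fixed smaller neighbourhood, for $j\ge0$,

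$$\sigma_jw=-\Delta U_j+\nabla\pi_j+G_j,\qquad|G_j|+\rho_j|\nabla G_j|\le C\rho_j.$$

Thus $w\times\nabla\pi_j=w\times(\Delta U_j-G_j)$. Apply Lemma 7 to $\pi_j$ in a box of fixed size. On a fixed small ball $B$ we obtain

$$\|P_j^2\sigma\|_B\le C\big(\rho_j^{-5/2}\|U\|_{L^2}+\rho_j^{1/2}\big).$$

We may assume that $\delta\le\theta\le1-\delta$ on $B$, so that $|\sigma|\ge\delta$ there. For $k\ge i$, write $\sigma=T_i\sigma+\sum_{i<j\le k}P_j^2\sigma+(I-T_k)\sigma$. This gives

$$\delta|B|\le\|T_i\sigma\|_{L^1(B)}+C\rho_i^{1/2}+\|\theta-T_k\theta\|_{L^1(B)}+C\rho_k\operatorname{Per}\omega+C\rho_k^{-5/2}\|U\|_{L^2}.$$

Fix $i$ so that the second and third terms are each at most $\delta|B|/8$ for all $k\ge i$. Every minimizing sequence converges weak* to $\theta$. Hence there is $c_0>0$ such that the first term is at most $\delta|B|/8$ whenever $\mathcal J(\omega)-J_*\le c_0$. For other $\omega$ there is nothing to prove.

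Take the smallest $k\ge i$ for which the fourth term is at most $\delta|B|/8$. Then

$$\|U\|_{L^2}\ge\rho_k^{5/2}/C\ge(1+\operatorname{Per}\omega)^{-5/2}/C,$$

and (7.1) concludes the proof. ∎

## 8. Conclusion

For the steady Stokes problem in a fixed smooth domain of $\mathbb R^3$, an optimal control region of prescribed volume exists for a generic desired state in $X^s$ exactly when $s\le5/2$. Above this exponent there is an open set of desired states for which the perimeter tends to infinity along every minimizing sequence of regions.

Several questions remain open. The regions of Theorem 1 are only known to be measurable, and we have not proved that the exponent 5 in Theorem 4 is optimal. Planar flows, which have no helicity, and problems with control constraints are not treated here.
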